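\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ATLi}{\ensuremath{\mathrm{ATL}_{\mathrm i}}}
\newcommand{\ATLsi}{\ensuremath{\mathrm{ATL}^*_{\mathrm i}}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Mov}{\mathrm{Mov}}
\newcommand{\CGS}{\mathcal G}
\newcommand{\Crec}{\mathcal C_{\mathrm{rec}}}
\newcommand{\Cdyn}{\mathcal C_{\mathrm{dyn}}}
\newcommand{\str}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{\mathbf X}
\newcommand{\G}{\mathbf G}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\err}{\mathit{err}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\obs}{\mathrm{obs}}
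\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\tsame}{\mathsf{same}}
\newcommand{\tright}{\mathsf{right}}
\newcommand{\tnext}{\mathsf{next}}

\title{Complexity results for ATL with\\ recurring hierarchical information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking Alternating-time Temporal Logic with imperfect information and perfect recall (\ATLi) becomes decidable when the agents' information is hierarchical. A liberal form of this assumption, recurring hierarchical information, only asks for a hierarchy at infinitely many moments of each play. We show that this relaxation costs exactly one exponential. For every fixed $k\geq 2$, model checking \ATLi{} on structures with $k+1$ agents and recurring hierarchical information is $(k+1)$-EXPTIME-complete. It is in $k$-EXPTIME if a hierarchy exists at all times, or if the phases without one have polynomial length. The lower bound holds for one fixed formula, which says that a coalition of $k$ agents can avoid a publicly observable error.
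\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (ATL) and its extension ATL$^*$~\cite{AHK} describe what coalitions of agents can enforce in a multiagent system. When agents see only part of the state and remember all that they have seen, model checking these logics includes solving multiplayer games with imperfect information, which is undecidable~\cite{PR79,PnR}. The classic remedy is to order the agents so that each one knows everything that those below her know. Games can then be solved, at the price of one exponential for each member of the coalition~\cite{PR79,PRA}.

Berwanger, Mathew and van den Bogaard~\cite{BMB} weakened this assumption. Under \emph{dynamic} hierarchical information the order may depend on the history. Under \emph{recurring} hierarchical information it may also disappear for a while, provided that it always comes back. They proved that the first class of games is decidable for $\omega$-regular objectives, and the second for observable ones.

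Berthon, Maubert and Murano~\cite{BMM} carried these results over to ATL$^*$ with imperfect information (\ATLsi). They obtain decidability of the whole logic under dynamic hierarchical information. For the recurring case they point out a decidable fragment, with observable propositions and without nested non-trivial modalities, and they ask whether these notions of hierarchy can also serve in the presence of strategy contexts. On complexity, both papers record the nonelementary lower bound that all these classes inherit from ordinary hierarchies when the number of agents grows. This does not tell whether, for a given number of agents, the weaker assumptions make the problem any harder.

\medskip\noindent\textbf{Our contribution.}
We answer this question for \ATLi, the fragment of \ATLsi{} in which each strategic modality is followed by a single temporal operator. Fix $k\geq2$ and consider structures with $k+1$ agents, so that non-trivial coalitions have at most $k$ members.

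Our main result is that model checking is $(k+1)$-EXPTIME-hard under recurring hierarchical information (Theorem~\ref{thm-lower}). This is one exponential above the bound inherited from hierarchical games. The formula is fixed, has one modality, and states an observable safety objective, so it belongs to the fragment singled out in~\cite{BMM}. In particular, safety games for two agents against an opponent are 3-EXPTIME-hard on this class, and winning them may take triply exponential memory. The proof shows that two agents can be forced to maintain a tape of doubly exponential length forever, although each play has infinitely many moments at which one of them knows all that the other has seen.

Our second result is a matching algorithm (Theorem~\ref{thm-upper}), which allows nested modalities and unobservable propositions. Its running time is $k$-fold exponential in the size of the structure and in the \emph{gap}, the length of the longest phase without hierarchy. The gap is at most exponential, which gives $(k+1)$-EXPTIME. It is zero under dynamic hierarchical information, which gives $k$-EXPTIME. Hence the recurring case cannot be reduced to the dynamic one with the same agents, even in time $2^{n^{o(1)}}$ (Corollary~\ref{cor-noreduction}).

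\medskip\noindent\textbf{Related work.}
The closest work is~\cite{BMB}. The notion of gap and its exponential bound come from there, as does the use of cycles of prime lengths to produce long gaps. We know of no earlier result showing that long gaps make games harder to solve than hierarchical ones. Under a different recurrence condition, recurring common knowledge of the state, games with observable parity objectives are only NEXPTIME-complete~\cite{BM}.

Our lower bound uses three further known ideas. Gaining one exponential per level of a hierarchy is due to Peterson and Reif~\cite{PR79,PRA}. Comparing successive configurations by starting two agents at different times is the method of Pnueli and Rosner~\cite{PnR}. The pattern in which we inform the two agents is the iterated subdivision of an edge familiar from distributed computing~\cite{HKR}, which is known to be achievable with messages of constant size~\cite{DFR}. What is new is that this subdivision, controlled by hidden prime counters, restores the hierarchy along every play while keeping the Pnueli--Rosner test sound for exponentially many steps. Our algorithm follows the epistemic unfolding of Berwanger, Kaiser and Puchala~\cite{BKP} (see also~\cite{BMR}). There our contribution is the bound on the size of the epistemic models.

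\medskip\noindent\textbf{Outline.}
Section~\ref{sec-prelim} fixes the definitions. We prove the lower bound in Section~\ref{sec-lower} and the upper bound in Section~\ref{sec-upper}. Section~\ref{sec-conclusion} concludes.

\section{Preliminaries}\label{sec-prelim}

Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The class $j$-EXPTIME consists of the problems solvable in time $\exp_j(q(n))$ for some polynomial $q$. Hardness refers to polynomial-time many-one reductions. We write $\rho_{\leq t}$ for the prefix of length $t$ of a word $\rho$, and $\last(\rho)$ for its last letter.

\subsection{ATL with imperfect information}

We use the semantics of~\cite{BMM}. Throughout, $k\geq2$ is fixed and $\Ag$ is a set of $k+1$ agents. Constants may depend on $k$.

A \emph{concurrent game structure} (CGS) $\CGS$ has a finite set $V$ of positions labelled with atomic propositions, a finite set $\Mov$ of moves, a transition function $\delta:V\times\Mov^{\Ag}\to V$, and an equivalence relation $\sim_c$ on $V$ for each agent $c$. It is given explicitly, and $|\CGS|$ is its size. A proposition is \emph{observable} if its truth value is constant on each class of each $\sim_c$.

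A \emph{play} is a finite or infinite sequence of positions that follows transitions. For a finite play $\rho$, let $\obs_c(\rho)$ be the sequence of the $\sim_c$-classes $[v]_c$ of its positions $v$. We write $\rho\sim_c\rho'$ if $\obs_c(\rho)=\obs_c(\rho')$. A \emph{strategy} for $c$ maps such observation sequences to moves. The formulas of \ATLi{} are
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\str A\X\varphi\mid\str A\G\varphi\mid\str A\varphi\U\varphi\qquad(A\subseteq\Ag).
\]
We have $\CGS,v\models\str A\psi$ if the agents in $A$ have strategies such that all infinite plays from $v$ that follow them satisfy $\psi$, where $\X$, $\G$ and $\U$ mean next, always and until. The model-checking problem asks whether $\CGS,v\models\varphi$.

\subsection{Hierarchical information}

Let $(\CGS,v)$ be a pointed CGS and $\rho$ a finite play from $v$. The \emph{information set} $I_c(\rho)$ consists of the plays $\rho'$ from $v$ with $\rho'\sim_c\rho$. We call $\rho$ \emph{hierarchical} if the sets $I_c(\rho)$, for $c\in\Ag$, are totally ordered by inclusion.

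\begin{definition}[\cite{BMB}]
A pointed CGS has \emph{dynamic hierarchical information} if all its finite plays are hierarchical. It has \emph{recurring hierarchical information} if each of its infinite plays has infinitely many hierarchical prefixes. We denote these classes by $\Cdyn$ and $\Crec$. The \emph{gap} is the supremum of the numbers $g$ such that some play has $g$ consecutive prefixes that are not hierarchical.
\end{definition}

\begin{lemma}[\cite{BMB,BMM}]\label{lem-gap}
If $(\CGS,v)\in\Crec$, then its gap is at most $2^{O(|V|)}$. If $v'$ is reachable from $v$, then the gap of $(\CGS,v')$ is at most that of $(\CGS,v)$.
\end{lemma}

\begin{proof}
Let $S(\rho)$ be the set of pairs $(\last(\rho'),\{c\mid\rho\sim_c\rho'\})$, where $\rho'$ ranges over the plays from $v$ of the same length as $\rho$. This set determines whether $\rho$ is hierarchical, and $S(\rho\cdot w)$ is a function of $S(\rho)$ and the position $w$. The pair $(\last(\rho),S(\rho))$ takes $2^{O(|V|)}$ values. If a value occurred twice in a stretch of non-hierarchical prefixes, repeating the segment in between would give an infinite play with finitely many hierarchical prefixes.

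For the second claim, fix a play $\eta\cdot v'$ from $v$. If $\rho'\in I_c(\rho)\setminus I_d(\rho)$ in $(\CGS,v')$, then $\eta\rho'\in I_c(\eta\rho)\setminus I_d(\eta\rho)$ in $(\CGS,v)$. So $\rho$ is hierarchical whenever $\eta\rho$ is.
\end{proof}

\section{\ATLi{} with recurring hierarchical information}\label{sec-lower}

This section proves the following result.

\begin{theorem}\label{thm-lower}
Let $A\subset\Ag$ have $k\geq2$ members. Deciding whether $\CGS,v\models\str A\G\neg\err$ for $(\CGS,v)\in\Crec$ is $(k+1)$-EXPTIME-hard, even if $\err$ is observable and the agent outside $A$ has perfect information.
\end{theorem}

We start from hierarchical games for $k-1$ players whose rules are enforced by a Turing machine with doubly exponential space. We then use one more agent to replace this machine by a CGS of polynomial size.

\subsection{Refereed games}

\begin{definition}
An \emph{$r$-referee} is a deterministic Turing machine $R$ with a rejecting state and one semi-infinite tape, initially blank, that receives a letter from $\{0,1\}^{2r}$ at each step. It \emph{works in space} $S$ if its head stays on the first $S$ cells whatever letters it receives.

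In step $t$ of the \emph{game of $R$}, Nature chooses $\nu_t\in\{0,1\}^r$. Each player $j\in\{1,\dots,r\}$ then chooses a bit, as a function of the first $j$ components of $\nu_1,\dots,\nu_t$. These bits and $\nu_t$ form the letter $u_t$ given to $R$. The players \emph{win} if they have strategies under which $R$ never rejects, whatever Nature does.
\end{definition}

It will be convenient to run referees on cyclic tapes. We assume that cell $0$ carries a permanent mark and that $R$ never moves left from it. Let $\Gamma$ be the set of cell contents, where the scanned cell also holds the state. A content is \emph{rejecting} if it holds the rejecting state. One step of $R$ is described by the usual local rule $f:\Gamma^3\times\{0,1\}^{2r}\to\Gamma$, which we define so that the marked cell never accepts a head from its left. For $W\geq2$, the \emph{$W$-run} on $u_1u_2\dots$ is the sequence of words $C_i:\mathbb Z/W\mathbb Z\to\Gamma$ in which $C_0$ consists of the first $W$ cells of the initial configuration and
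\begin{equation}\label{eq-run}
C_{i+1}(m)=f\bigl(C_i(m-1),C_i(m),C_i(m+1),u_{i+1}\bigr).
\end{equation}
The $W$-run agrees with the computation of $R$ until the head moves right from cell $W-1$, at which point the head vanishes. So if some $W$-run contains a rejecting content, then $R$ rejects. The converse holds when $R$ works in space $W$.

The next lemma is the argument of Peterson and Reif~\cite{PR79,PRA}. We include a proof because we need it in this particular form.

\begin{lemma}\label{lem-referee}
Let $r\geq1$, $d\geq0$ and $L\in(r+d)$-EXPTIME. There is a polynomial $q$ such that from a word $w$ one can compute, in polynomial time, an $r$-referee that works in space $\exp_d(q(|w|))$ and whose game is won by the players iff $w\in L$.
\end{lemma}

\begin{proof}
We use induction on $r$, for all $d$ at once. If $r=1$, then $L$ is decided by an alternating machine with binary branching that halts on all branches and uses $d$-fold exponential space~\cite{CKS}. The referee writes $w$ on its tape and simulates this machine. It takes universal choices from Nature and existential choices from the player.

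Now let $L\in(r+1+d)$-EXPTIME. The induction hypothesis gives an $r$-referee $R$ that works in space $S=\exp_{d+1}(q(|w|))$. We build an $(r+1)$-referee $R'$, which ignores the bits of player $r+1$. It first reads a number $m<S$, in binary, from the last component of Nature's choices. It then reads a sequence $C_0,u_1,C_1,u_2,\dots$. Each $C_i\in\Gamma^S$ is spelled out by player $r$. Each $u_i$ is read in one step, from the first $r$ components of Nature's choice and the bits of players $1,\dots,r$. The referee $R'$ rejects if $C_0$ is not initial, if a rejecting content appears, or if~\eqref{eq-run} fails at cell $m$ for some $i$.

For this it stores $m$, a counter up to $S$, one letter and a bounded number of cell contents. It therefore works in space $\exp_d(q'(|w|))$ for a polynomial $q'$. By letting it operate in full sweeps over this space, padded with idle sweeps, we make the times at which it reads independent of what it reads. It ignores the letters received at other times.

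If the players win the game of $R$, they use the same strategies to produce the letters $u_i$. Player $r$ can compute these letters, so she can spell the $S$-run, and $R'$ never rejects. Conversely, take winning strategies for $R'$ and set all ignored bits of Nature to $0$. The bits contributed to the letters $u_i$ then define strategies for the game of $R$. Players $1,\dots,r$ do not see $m$, so the sequence $C_0,u_1,C_1,\dots$ does not depend on $m$, and~\eqref{eq-run} holds at every cell. Thus $(C_i)_i$ is the $S$-run, and it has no rejecting content.
\end{proof}

\subsection{The game structure}\label{sec-construction}

Let $r=k-1$, let $q$ be a positive integer and put $\ell=2^q$. Let $R$ be an $r$-referee that works in space $2^\ell$. Let $P$ be the product of the first $q+2$ primes, so that $P>\ell+1$. We construct a pointed CGS $(\CGS_R,v_0)$ in time polynomial in $|R|+q$.

The coalition is $A=\{1,\dots,r-1,a,b\}$, where $a$ takes the role of player $r$. The remaining agent, the \emph{opponent}, has perfect information. She may ask $b$ about a cell of a configuration of $R$, and ask $a$ about the same cell, its right neighbour, or the same cell one step later. Two agents who do not know which test is running must answer consistently, but their information is then incomparable. We therefore send them \emph{reports} that disclose the test. An agent who gets a report does not learn at once whether the other one got it too, and this remaining doubt will suffice to keep the test sound.

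We identify a nonempty word $x\in\{0,1\}^+$ with a number modulo $2^{|x|}$, least significant bit first. Thus $x+1$ is a word of the same length, which can be produced bit by bit using a carry. For the empty word we let $x+1=x$.

\medskip\noindent\textbf{Rounds.}
In the first transition the opponent secretly chooses a \emph{type} $\tau\in\{\tsame,\tright,\tnext\}$ and a prime $p$ among the first $q+2$. A counter $z$ and a bit $e$ are set to $0$. The play then proceeds in rounds $t=1,2,\dots$, each made of six transitions.
\begin{enumerate}
\item The opponent chooses $\nu_t\in\{0,1\}^r$. Agents $a$ and $b$ are shown $\nu_t$, and agent $j<r$ is shown its first $j$ components.
\item Agents $1,\dots,r-1$ and $a$ choose one bit each. With $\nu_t$, these bits form a letter $u_t$.
\item The opponent chooses $\beta_t\in\{\#,0,1\}$ so that $\beta_1\dots\beta_t$ has the form $\#^ix$ with $x\in\{0,1\}^*$. Agent $b$ is shown $\beta_t$ and agent $a$ is shown $\alpha_t$, where
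\[
\alpha_1\dots\alpha_t=
\begin{cases}
\#^ix&\text{if }\tau=\tsame,\\
\#^i(x+1)&\text{if }\tau=\tright,\\
\#\beta_1\dots\beta_{t-1}&\text{if }\tau=\tnext.
\end{cases}
\]
The round is \emph{active} if $\beta_t\neq\#$. In that case $z$ is incremented modulo $p$.
\item If the round is active and $z\neq0$, the opponent may show $b$ the \emph{report} $(\tau,\beta_t,e)$. If she does, $z$ is reset to $0$ and she secretly chooses $p$ anew.
\item If the round is active, the opponent may show $a$ the report $(\tau,\beta_t,e)$, and she must do so if $b$ got none in this round. If both agents got the report, $e$ is then flipped.
\item Agents $a$ and $b$ choose \emph{answers} $y^a_t$ and $y^b_t$ in $\Gamma^3$.
\end{enumerate}
An agent who gets no report sees a blank instead, whether or not the round is active. The \emph{mode} of an active round is the set of agents who get the report, so it is $\{a\}$, $\{b\}$ or $\{a,b\}$.

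\medskip\noindent\textbf{Tests.}
Consider an active round $t$, with $\beta_1\dots\beta_t=\#^ix$. If $b$ has received a report in this round or an earlier one, the only test is
\begin{itemize}
\item[(T0)] $y^a_t=y^b_t$.
\end{itemize}
Otherwise the tests are the following, where the \emph{centre} of an answer is its second component.
\begin{itemize}
\item[(T1)] The centre of $y^b_t$ is not rejecting. If $i=0$, it is the initial content of cell $x$.
\item[(T2)] If $\tau=\tsame$, then $y^a_t=y^b_t$.
\item[(T3)] If $\tau=\tright$, then the first two components of $y^a_t$ are the last two of $y^b_t$.
\item[(T4)] If $\tau=\tnext$ and $|x|\geq2$, then the centre of $y^a_t$ is $f(y^b_{t-1},u_{i+1})$.
\end{itemize}
When a test fails, $\err$ becomes true for good, and the rounds go on as before. In a position, an agent of $A$ observes the step number within the round, the value of $\err$, and what the last transition has shown her. She observes nothing else, and in particular no move of the coalition.

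A position needs to store the step number, $\tau$, $p$, $z$, $e$, the items just shown, the current letter, the letter of the first active round, the latest $\beta_t$ and the latest answer of $b$. It also needs a bounded number of flags, such as the carry, whether $i=0$, and whether $x=0$, which determines the initial content of cell $x$. So there are polynomially many positions. We take $\Mov$ large enough to encode all choices, and read an illegal move as some fixed legal one.

\subsection{The hierarchy recurs}

\begin{lemma}\label{lem-report}
When agent $c\in\{a,b\}$ receives a report in round $t$, her observations so far determine $\tau$, the word $\beta_1\dots\beta_t$, and the modes of all active rounds before $t$.
\end{lemma}

\begin{proof}
The report contains $\tau$ and $\beta_t$. Agent $b$ has seen $\beta_1\dots\beta_t$, and $a$ recovers this word from $\alpha_1\dots\alpha_t$, $\tau$ and $\beta_t$. So $c$ knows which rounds are active. Let $s<t$ be one of them. If $c$ got no report in round $s$, then only the other agent got one. Otherwise let $s'\leq t$ be the round of her next report. The bit $e$ is not flipped in the rounds strictly between $s$ and $s'$. Hence round $s$ has mode $\{a,b\}$ iff the two reports carry different values of $e$.
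\end{proof}

\begin{proposition}\label{prop-rec}
The pointed CGS $(\CGS_R,v_0)$ has recurring hierarchical information.
\end{proposition}

\begin{proof}
The opponent's information sets are singletons. Those of agents $1,\dots,r-1$ are nested and contain those of $a$ and $b$. So a finite play is hierarchical as soon as the observations of one of $a,b$ determine those of the other. Both agents see $\err$ and the vectors $\nu_t$. The rest of their observations is a function of $\tau$, the symbols $\beta_t$ and the modes. Consider an infinite play.

If no round is active, then $b$ always knows that $a$ has seen only $\#$ and blanks. All prefixes are hierarchical.

If $b$ receives infinitely many reports, take a prefix that ends with one of them, in step~4 of some round. Step~5 of this round has not yet happened, so by Lemma~\ref{lem-report} the observations of $b$ determine those of $a$.

In the remaining case, let $t_0$ be the last round that is inactive or contains a report to $b$, with $t_0=0$ if there is none. All later rounds have mode $\{a\}$. For $j\geq1$, let $\rho$ be the prefix that ends with step~5 of round $t=t_0+jP$, and let $\rho'\sim_a\rho$. By Lemma~\ref{lem-report}, $\rho'$ has the same type, the same symbols $\beta_1,\dots,\beta_t$ and the same modes before round $t$ as $\rho$. So in $\rho'$ the counter is $0$ at the start of round $t_0+1$, and it is then incremented $jP$ times without a change of prime. Whichever prime is used in $\rho'$, it divides $P$. Therefore $z=0$ in step~4 of round $t$, and $b$ gets no report there. It follows that $\rho'\sim_b\rho$, so $\rho$ is hierarchical.
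\end{proof}

\subsection{Correctness of the reduction}

Let $\mu=\mu_1\dots\mu_h$ be a word of modes and $c\in\{a,b\}$. The \emph{$c$-view} of $\mu$ is the word of length $h$ whose $s$-th letter is a blank if $c\notin\mu_s$, and otherwise the parity of the number of occurrences of $\{a,b\}$ in $\mu_1\dots\mu_{s-1}$. Two words of modes are \emph{adjacent} if they have the same $a$-view or the same $b$-view.

\begin{lemma}\label{lem-connected}
For every $h$, the words of modes of length $h$ are connected under adjacency.
\end{lemma}

\begin{proof}
We use induction on $h$, the case $h=0$ being trivial. The three extensions of a word $\mu$ are connected: $\mu\{a\}$ and $\mu\{a,b\}$ have the same $a$-view, and $\mu\{a,b\}$ and $\mu\{b\}$ have the same $b$-view. If $\mu$ and $\mu'$ have the same $a$-view, so do $\mu\{b\}$ and $\mu'\{b\}$. If they have the same $b$-view, so do $\mu\{a\}$ and $\mu'\{a\}$.
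\end{proof}

\begin{proposition}\label{prop-correct}
The players win the game of $R$ iff $\CGS_R,v_0\models\str A\G\neg\err$. Moreover, for any strategies of $A$ that enforce $\G\neg\err$, the bits chosen in plays without active rounds define winning strategies in the game of $R$.
\end{proposition}

\begin{proof}
Suppose first that the players win the game of $R$. Agents $1,\dots,r-1,a$ use winning strategies in step~2, so both $a$ and $b$ can compute the letters $u_t$. For nonempty $x$, let the \emph{true answer} to $\#^ix$ be $(C_i(x-1),C_i(x),C_i(x+1))$, taken in the $2^{|x|}$-run on these letters. Let the true answer to $\#^i$ be some fixed triple. Agent $a$ always gives the true answer to $\alpha_1\dots\alpha_t$. Agent $b$ gives the true answer to $\beta_1\dots\beta_t$ as long as she has had no report. From her first report on she knows $\tau$, and she gives the true answer to $\alpha_1\dots\alpha_t$. Test (T0) then holds by construction. Tests (T1)--(T4) hold by the definition of runs and because no run has a rejecting content.

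Conversely, fix strategies for $A$ that enforce $\G\neg\err$. All plays considered below follow them, so $\err$ is always false. In plays without active rounds, each agent's bits depend only on her part of the vectors $\nu_t$, and thus define a strategy in the game of $R$. Fix $\nu_1\nu_2\dots$ and let $u_1u_2\dots$ be the letters that these strategies produce. We show that $R$ does not reject them. If round $i+1$ is the first active round of a play with these vectors $\nu_t$, the letter of that round is still $u_{i+1}$, because it is chosen before step~3.

\smallskip\noindent\emph{Claim.} Fix $\tau$ and $\beta_1\dots\beta_t=\#^ix$ with $1\leq h=|x|<P$. The opponent can realise every word $\mu$ of $h$ modes, and the answer $y^a_t$ does not depend on $\mu$.

\smallskip
To realise $\mu$, the opponent only has to ensure that $z\neq0$ whenever $b$ is to get a report. Each time she chooses a prime, let $d$ be the number of active rounds up to and including the next report to $b$, if there is one. Since $1\leq d<P$, she can choose a prime that does not divide $d$.

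With everything else fixed, the observations of $c\in\{a,b\}$ depend only on the $c$-view of $\mu$. So does her answer in round $t$, which we write $y^c(\mu)$. By (T0) we have $y^a(\mu)=y^b(\mu)$ for all $\mu\neq\{a\}^h$. Let $\mu\neq\mu'$ be adjacent. If they have the same $a$-view, then $y^a(\mu)=y^a(\mu')$. If they have the same $b$-view, then neither is $\{a\}^h$, the only word whose $b$-view is entirely blank. Hence $y^a(\mu)=y^b(\mu)=y^b(\mu')=y^a(\mu')$. The claim now follows from Lemma~\ref{lem-connected}.

\smallskip
For $i\geq0$ and $x\in\{0,1\}^\ell$, let $Y^c(i,x)$ be the answer of $c$ in round $i+\ell$ when she has been shown the symbols $\#^ix$ and no report. If all modes are $\{b\}$, then $a$ gets no report, so she answers according to $Y^a$. By the claim she gives the same answer if all modes are $\{a\}$. In that play $b$ gets no report, so she answers according to $Y^b$, and tests (T1)--(T4) apply. We use this for types $\tsame$ and $\tright$ with the symbols $\#^ix$ shown to $b$, and for type $\tnext$ with the symbols $\#^ix0$. This is allowed because $\ell+1<P$. We obtain, for all $i$ and $x$:
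\begin{itemize}
\item $Y^a(i,x)=Y^b(i,x)$;
\item the first two components of $Y^a(i,x+1)$ are the last two of $Y^b(i,x)$;
\item the centre of $Y^a(i+1,x)$ is $f(Y^b(i,x),u_{i+1})$.
\end{itemize}
Let $C_i(x)$ be the centre of $Y^b(i,x)$. The first two items give $Y^b(i,x)=(C_i(x-1),C_i(x),C_i(x+1))$, and the third then gives~\eqref{eq-run}. By (T1), $C_0$ is initial and no $C_i(x)$ is rejecting. So the $2^\ell$-run has no rejecting content. As $R$ works in space $2^\ell$, it does not reject.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Let $L\in(k+1)$-EXPTIME. Lemma~\ref{lem-referee}, with $r=k-1$ and $d=2$, turns a word $w$ into a referee $R$ that works in space $2^{2^q}$, where $q$ is polynomial in $|w|$. We build $(\CGS_R,v_0)$ in polynomial time. It belongs to $\Crec$ by Proposition~\ref{prop-rec}, and by Proposition~\ref{prop-correct} it satisfies $\str A\G\neg\err$ iff $w\in L$.
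\end{proof}

\begin{remark}
In~\cite{BMM} the set of moves is fixed. Theorem~\ref{thm-lower} also holds with two moves. Replace each transition by a block of fixed logarithmic length in which the agents spell their moves in binary. The intermediate positions are unlabelled and form a single new class for each member of $A$. The blow-up is polynomial, the winner is unchanged, and inclusions between information sets are preserved at the ends of blocks.
\end{remark}

\begin{corollary}\label{cor-memory}
Let $k=2$. For each $q$ there is a pointed CGS in $\Crec$, of size polynomial in $q$, in which $a$ and $b$ can enforce $\G\neg\err$, but only with strategies such that any automaton computing the moves of $a$ from her observations has at least $\exp_3(q)$ states.
\end{corollary}

\begin{proof}
Take a $1$-referee that runs a binary counter of $\exp_2(q)$ bits and requires the player's first $1$ to come exactly when the counter overflows, at some step $D\geq\exp_3(q)$. It has size polynomial in $q$ and works in space $\exp_2(q+O(1))$. Consider a play of $\CGS_R$ with no active round and with $\nu_t=0$ for all $t$. Agent $a$ makes the same observations in every round. By Proposition~\ref{prop-correct} she chooses her first $1$ in round $D$. Her automaton is thus in pairwise distinct states at the starts of rounds $1,\dots,D$.
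\end{proof}

\section{Model checking \ATLi{} with bounded gap}\label{sec-upper}

We now show that the lower bound is optimal, and that it is caused by the length of the gaps.

\begin{theorem}\label{thm-upper}
Given an \ATLi{} formula $\varphi$ and a pointed CGS $(\CGS,v)$ with $k+1$ agents and finite gap $g$, one can decide whether $\CGS,v\models\varphi$ in time $|\varphi|^{O(1)}\cdot\exp_k\bigl((g+1)\,|\CGS|^{O(1)}\bigr)$.
\end{theorem}

As in~\cite{BMM}, we evaluate subformulas from the inside out at all reachable positions. By Lemma~\ref{lem-gap}, the gap from each of them is at most $g$. Formulas $\str A\X\varphi$ are evaluated by inspecting $\delta$. The modality $\str\Ag$ just asserts the existence of a play, since the agents can follow any given play by counting steps. We are left with $\str A\G\varphi_1$ and $\str A\varphi_1\U\varphi_2$ for $|A|\leq k$. We may assume that $|A|=k$, since adding members who observe everything and whose moves are ignored changes neither the answer nor the gap.

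Fix such a formula and a starting position $v$, and let $n=|V|$. For $\U$, the \emph{target} positions are those that satisfy $\varphi_2$. For $\G$ there are none. In both cases a position is \emph{bad} if it is not a target and does not satisfy $\varphi_1$.

\subsection{Epistemic models}

This subsection adapts the construction of~\cite{BKP}.

\begin{definition}
A \emph{model} is a finite set $K$ of tuples $x=(x_0,(x_c)_{c\in A})$, where $x_0$ is a position and $x_c$ is an arbitrary object, called the \emph{$c$-name} of $x$. A \emph{homomorphism} from $K$ to $K'$ is a family of maps $h_c$ on $c$-names such that $(x_0,(h_c(x_c))_{c\in A})\in K'$ for all $x\in K$. For $B\subseteq A$, the \emph{$B$-components} of $K$ are the connected components of the graph that joins two tuples when they have the same $c$-name for some $c\in B$. A model with one $B$-component is \emph{$B$-connected}.
\end{definition}

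A \emph{decision} $\sigma$ for $K$ assigns a move $\sigma_c(x_c)$ to each $c$-name, for each $c\in A$. The \emph{successor} $K\sigma$ consists of the tuples $(w,(x_c\cdot[w]_c)_{c\in A})$ such that $x\in K$, the position $x_0$ is not a target, and $w$ can follow $x_0$ when each $c\in A$ plays $\sigma_c(x_c)$. A model is \emph{bad} if one of its tuples has a bad position.

We define predicates $\Safe_t$ and $\Reach_t$ on models. All models satisfy $\Safe_0$, and only the empty model satisfies $\Reach_0$. For $Q\in\{\Safe,\Reach\}$,
\begin{equation}\label{eq-rec}
Q_{t+1}(K)\quad\text{iff}\quad K\text{ is not bad and }Q_t(K\sigma)\text{ holds for some decision }\sigma.
\end{equation}
Let $K_v$ be the model whose only tuple is $(v,([v]_c)_{c\in A})$.

\begin{lemma}\label{lem-models}
Let $Q\in\{\Safe,\Reach\}$.
\begin{enumerate}
\item The formula $\str A\G\varphi_1$ holds at $v$ iff $\Safe_t(K_v)$ for all $t$. The formula $\str A\varphi_1\U\varphi_2$ holds at $v$ iff $\Reach_t(K_v)$ for some $t$.
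\item If there is a homomorphism from $K$ to $K'$, then $Q_t(K')$ implies $Q_t(K)$.
\item A model satisfies $Q_t$ iff all its $A$-components do.
\end{enumerate}
\end{lemma}

\begin{proof}
In the iterated successors of $K_v$ the names are observation sequences. So a sequence of decisions amounts to strategies for $A$, and the tuples describe the plays that follow these strategies and meet no target before their last position. Item~1 then follows from K\"onig's lemma. For $\G$ we apply it to the tree of sequences of decisions that avoid bad models. For $\U$ we apply it to the tree of plays that follow winning strategies, cut at the first target.

Items~2 and~3 are proved by induction on $t$. A decision $\sigma'$ for $K'$ pulls back to a decision $\sigma$ for $K$, and the homomorphism extends to one from $K\sigma$ to $K'\sigma'$. Models that share no names have independent decisions, and their successors again share no names.
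\end{proof}

A model is \emph{realisable} if, up to renaming, it equals $\{(\last(\rho),(\obs_c(\rho))_{c\in A})\mid\rho\in H\}$ for a set $H$ of plays from $v$ of the same length. The model $K_v$ is realisable, and so are all subsets and successors of realisable models.

\subsection{Small models}

Let $N=n^g$. Different plays of a model may be hierarchical at different times, and there need not be a time at which all of them are. Still, within a component the observations of some agent can differ only in the last $g$ steps.

\begin{lemma}\label{lem-delay}
Let $\emptyset\neq B\subseteq A$. In a $B$-connected realisable model, some agent of $B$ has at most $N$ names.
\end{lemma}

\begin{proof}
Let $H$ be a set of plays of length $T$ that realises the model. For $\rho\in H$ choose $t(\rho)\geq T-g$ such that $\rho_{\leq t(\rho)}$ is hierarchical. This is possible also when $T\leq g$, as the prefix of length $1$ is hierarchical. Let $c(\rho)$ be an agent of $B$ whose information set at this prefix is largest.

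Write $\rho\approx_t\rho'$ if $\rho_{\leq t}\sim_c\rho'_{\leq t}$ for some $c\in B$. Clearly $\approx_t$ is contained in $\approx_s$ for $s\leq t$. If $\rho'\approx_{t(\rho)}\rho$, then the agent $c(\rho)$ witnesses it. Therefore
\begin{equation}\label{eq-trans}
\rho'\approx_{t(\rho)}\rho\ \text{ and }\ \rho\approx_{t(\rho)}\rho''\quad\text{imply}\quad\rho'\approx_{t(\rho)}\rho''.
\end{equation}
Choose $\rho_0\in H$ for which $t_0=t(\rho_0)$ is least, and let $\rho\in H$. By connectedness there is a chain in $H$ from $\rho_0$ to $\rho$ whose consecutive members are related by $\approx_T$. Delete its inner members one by one, in non-increasing order of $t(\cdot)$. By~\eqref{eq-trans}, after the deletion of a member $\eta$ all consecutive members are related by $\approx_{t(\eta)}$. In the end we get $\rho_0\approx_{t_0}\rho$, and $c(\rho_0)$ witnesses it. So all plays of $H$ give $c(\rho_0)$ the same first $t_0$ observations, and she has at most $n^{T-t_0}\leq N$ names.
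\end{proof}

This lemma alone would give a bound that is one exponential too high. The next one saves that exponential. Agent $c$ \emph{owns} a tuple $x\in K$ if no other tuple of $K$ has both the position and the $c$-name of $x$.

\begin{lemma}\label{lem-own}
Every tuple of a realisable model is owned by some agent of $A$.
\end{lemma}

\begin{proof}
Let the tuple come from a play $\rho$. Extend $\rho$ to a hierarchical play $\rho\eta$, and let $c$ be an agent of $A$ whose information set at $\rho\eta$ is smallest. If $\rho'$ is a play from $v$ with $\rho'\sim_c\rho$ and $\last(\rho')=\last(\rho)$, then $\rho'\eta$ is a play in $I_c(\rho\eta)$. So $\rho'\eta\sim_d\rho\eta$ for all $d\in A$, and $\rho'$ gives the same tuple as $\rho$.
\end{proof}

Let $\Lambda=nN^k$, and define
\[
M_2=\Lambda\bigl(knN+(\Lambda+1)^n\bigr),\qquad M_{j+1}=M_j\bigl(\Lambda M_j^{\,j}+1\bigr)^{M_j}.
\]
Then $M_j\leq\exp_{j-1}\bigl((g+1)\,|\CGS|^{O(1)}\bigr)$ for $2\leq j\leq k$.

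\begin{proposition}\label{prop-small}
Let $B\subseteq A$ have at least two members. Let $K$ be a $B$-connected realisable model in which each agent of $A\setminus B$ has at most $N$ names. There is a homomorphism from $K$ to itself that fixes the names of the agents of $A\setminus B$ and whose image has at most $M_{|B|}$ tuples.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-delay}, some $c\in B$ has at most $N$ names. Put $B'=B\setminus\{c\}$. The \emph{label} of a tuple consists of its position and its names for the agents of $A\setminus B'$. There are at most $\Lambda$ labels. Let $K_1,\dots,K_s$ be the $B'$-components of $K$. They share no names of agents in $B'$. Hence any label-preserving homomorphisms from the $K_i$ to $K$ combine into one from $K$ to itself. We use induction on $|B|$.

Suppose that $|B|=2$, and let $B'=\{d\}$. Each $K_i$ consists of the tuples with one given $d$-name. So it has at most $\Lambda$ tuples, and up to this name it is determined by its set of labels. An agent other than $d$ has at most $N$ names, and so owns at most $nN$ tuples of $K$. By Lemma~\ref{lem-own}, all but at most $knN$ of the $K_i$ therefore consist of tuples owned by $d$. Such a $K_i$ has at most $n$ tuples, since their positions are distinct. Thus at most $knN+(\Lambda+1)^n$ sets of labels occur. Choose one component for each of them, and map every $K_i$ onto the chosen component with the same labels. The image has at most $M_2$ tuples.

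Suppose that $|B|=j+1$ with $j\geq2$. The induction hypothesis, applied to $K_i$ and $B'$, maps $K_i$ onto a subset $K_i'$ with at most $M_j$ tuples and preserves labels. If we rename, for each agent of $B'$, the names in $K'_i$ into $\{1,\dots,M_j\}$, we obtain one of at most $(\Lambda M_j^{\,j}+1)^{M_j}$ models. Choose one $K'_i$ for each model obtained, and map the others onto it. The image has at most $M_{j+1}$ tuples.
\end{proof}

\subsection{Model checking \ATLi}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
A \emph{core} of a model is a smallest subset into which it maps homomorphically. By Proposition~\ref{prop-small} with $B=A$, a core of an $A$-connected realisable model has at most $M=M_k$ tuples. It is realisable, and by Lemma~\ref{lem-models}(2) it satisfies the same predicates $Q_t$ as the model.

Starting from $K_v$, we build a graph whose vertices are realisable models up to renaming. For each vertex $K$ and each decision $\sigma$, we add edges labelled $\sigma$ from $K$ to cores of the $A$-components of $K\sigma$. There are at most $(nM^k+1)^M$ vertices, each with at most $|\Mov|^{kM}$ decisions. A successor has at most $nM$ tuples, so cores and renamings can be found by exhaustive search. The whole construction takes time $2^{(M|\CGS|)^{O(1)}}$, which is $\exp_k((g+1)|\CGS|^{O(1)})$ because $k\geq2$.

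By~\eqref{eq-rec} and Lemma~\ref{lem-models}, a vertex satisfies $Q_{t+1}$ iff it is not bad and, for some decision $\sigma$, all its $\sigma$-edges lead to vertices that satisfy $Q_t$. The sets of vertices satisfying $\Safe_t$ decrease with $t$, and those satisfying $\Reach_t$ increase. Their limits are thus computable in time polynomial in the size of the graph. Lemma~\ref{lem-models}(1) gives the truth value of the formula at $v$. We repeat this for each subformula and each reachable position.
\end{proof}

Theorems~\ref{thm-lower} and~\ref{thm-upper} and Lemma~\ref{lem-gap} together give the exact complexity.

\begin{corollary}\label{cor-complete}
For $k+1$ agents, with $k\geq2$, model checking \ATLi{} is $(k+1)$-EXPTIME-complete on $\Crec$. It is in $k$-EXPTIME on $\Cdyn$, and on every class whose gaps are bounded by a polynomial in the size of the structure.
\end{corollary}

\begin{corollary}\label{cor-noreduction}
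For $k+1$ agents, with $k\geq2$, there is no reduction from model checking \ATLi{} on $\Crec$ to model checking \ATLi{} on $\Cdyn$ with the same agents that runs in time $2^{n^{o(1)}}$ on inputs of size $n$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor-complete}, such a reduction would decide every language of $(k+1)$-EXPTIME in time $\exp_{k+1}(n^{o(1)})$. This contradicts the time hierarchy theorem.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

For \ATLi{} with a fixed number of at least three agents, letting the hierarchy change during a play keeps model checking within the classic bound of one exponential per member of the coalition. Letting the hierarchy lapse adds exactly one more, already for an observable safety objective. This limits how efficiently the results of~\cite{BMM} can be extended to recurring hierarchical information.

Our hard formula has a single modality, so it has the same meaning in \ATLsi{} and in its extension with strategy contexts. The lower bound therefore applies to any notion of hierarchical instance that admits this formula on all structures of $\Crec$. Our upper bound concerns \ATLi{} only. We have not determined whether the extra exponential comes on top of the cost of general temporal objectives and strategy contexts, or is absorbed by it.

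\end{document}
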